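# Adversarially Robust Testing of Random Hypotheses

Claude

*Autonomous unpublished manuscript*

***Abstract*—An adversary who knows the true hypothesis may perturb a sample before it is tested. We ask what the solution of the resulting minimax problem looks like when the hypotheses are random. For a uniformly random alternative and an arbitrary perturbation constraint, we show that the least favorable likelihood ratios have, up to normalization, the same joint law as the saturation times in a coupon collector problem with choice. This determines the joint law of the minimax tests and errors for all priors and sample sizes. For two random hypotheses and attacks of amplitude $\delta$ on a line or a circle, we obtain the exact mean minimax error for every alphabet size, and hence the exact effect of the boundary. For large alphabets, the robust Chernoff information tends to $\ln(\tan\theta/\theta)$, where $\theta=\pi/(8\delta+4)$.**

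***Index Terms*—adversarial robustness, least favorable distributions, random hypotheses, bipartite matching**

## I. Introduction

Small perturbations of a sample can make two distinct hypotheses hard to tell apart. Jin and Lai [1] model this on the alphabet $\{1,\dots,n\}$, with an adversary who knows the hypothesis and moves the sample by at most $\delta$. They solve the minimax problem when the two Bayesian decision regions are intervals. For general distributions, the minimax error is the value of an optimal transport problem [2], [3], and the optimal rules on the line are studied in [4].

These results treat one given pair of probability mass functions (PMFs). The experiments in [1] point to a different question. There the PMFs are drawn at random in order to say something about most pairs, and a circular attack is proposed as a way to isolate a suspected boundary effect. We ask: *what is the probability law of the minimax solution when the PMFs are random?* We use the uniform law on the simplex. This differs from the ensemble in [1], where uniform weights are normalized and then sorted into two regions.

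Our main result, Theorem 1, answers this question for every perturbation constraint. Let samples from the null arrive over time, and place as many as possible on distinct symbols with which they can be confused. Call a symbol saturated once every maximum placement uses it. Against a uniformly random alternative, the vector of least favorable likelihood ratios is distributed as the normalized vector of saturation times. We then apply this identity to linear and circular attacks. Theorem 2 gives the mean error for all $n$, $\delta$ and priors. Theorem 3 gives the limiting error exponent and the number of distinct likelihood ratios that survive the attack.

Least favorable pairs go back to Huber and Strassen [5], and our construction of one is the submodular decomposition of Fujishige [6]. The closest precedent for Theorem 1 is Postnikov's volume formula for Minkowski sums of simplices [7]. In our setting, it gives the probability of one event, namely that the attack can make the hypotheses identical. Theorem 1 gives the whole joint law, and its proof does not use that formula. Mordant [8] works with an exact law of dual variables in assignment problems, where the costs rather than the marginals are random.

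The closest precedent for Theorems 2 and 3 is due to Sentenac et al. [9], who find the limiting size of a bounded-range matching between two equally large random point sets on a line. We borrow their idea of following a greedy matching by a random walk. Our formulas are exact at finite $n$ and cover all priors, which is what gives access to error exponents. A Brownian analogue of the order $\delta^{-2}$ in Theorem 3 appears in [10].

Section II states the model, and Section III constructs a saddle point for fixed PMFs. Section IV derives its law. Section V treats the line and the circle, Section VI evaluates the formulas, and Section VII concludes.

## II. Problem Formulation

Let $\mathcal X=\{1,\dots,n\}$. Under $\mathcal H_k$, the sample $X$ has a strictly positive PMF $p_k$. The priors are $\pi_0,\pi_1>0$, and $\lambda=\pi_0/\pi_1$. For a vector $b$, we write $b(S)=\sum_{y\in S}b_y$.

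The adversary may replace $x$ by any element of a given set $\Gamma(x)\subseteq\mathcal X$ that contains $x$. An attack is a pair of stochastic matrices $(\boldsymbol A,\boldsymbol B)$, used under $\mathcal H_0$ and $\mathcal H_1$ respectively, whose rows are supported on these sets. The attacked sample is $X'$. A decision rule $\boldsymbol\phi\in[0,1]^n$ lists the probabilities of choosing $\mathcal H_1$. The minimax error is

$$P_E^*=\min_{\boldsymbol\phi}\max_{\boldsymbol A,\boldsymbol B}\big[\pi_0\,p_0\boldsymbol A\boldsymbol\phi^T+\pi_1\,p_1\boldsymbol B(\boldsymbol 1-\boldsymbol\phi)^T\big].$$

The symbols that can be confused with $x$ form the set

$$N(x)=\{y:\Gamma(x)\cap\Gamma(y)\neq\emptyset\}.$$

For the *linear* and *circular* attacks, $\Gamma(x)$ is the ball of integer radius $\delta\ge0$ in the path or the cycle. Then $N(x)$ is the ball of radius $2\delta$.

A *uniformly random* PMF is $b/b(\mathcal X)$, where the $b_y$ are independent exponential variables with mean one. It is independent of $b(\mathcal X)$, which has the Gamma law with shape $n$.

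## III. Saddle Point Analysis

This section is deterministic. The constructions are classical [5], [6], and we prove them in the form needed later.

Let $D$ be a finite set. Call a family $(F_t)_{t\ge0}$ of functions on subsets of $D$ *admissible* if:

- each $F_t$ is submodular, with $F_t(\emptyset)=0$;
- $F_t(S)$ is right-continuous in $t$;
- for $s<t$, the difference $F_s(S)-F_t(S)$ is nondecreasing in $S$.

The minimizers of $F_t$ are closed under unions, so there is a largest one, $S_t$. The *entry vector* of the family is given by $\tau_y=\inf\{t:y\in S_t\}\in[0,\infty]$.

For $\emptyset\ne J\subsetneq D$, let $F'_t$ be the restriction of $F_t$ to subsets of $J$. Let $F''_t(S)=F_t(J\cup S)-F_t(J)$ for $S\subseteq D\setminus J$. Both families are admissible, and we mark their minimizers and entry vectors with the same primes.

*Lemma 1:* The following statements hold.

(a) $S_t=\{y:\tau_y\le t\}$.

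(b) $S_t=J$ if and only if $S'_t=J$ and $S''_t=\emptyset$.

(c) $\max_J\tau<\min_{D\setminus J}\tau$ if and only if $\max\tau'<\min\tau''$. In that case $\tau=(\tau',\tau'')$.

*Proof:* For $s<t$,

$$F_t(S_s\cup S_t)-F_t(S_t)\le F_s(S_s\cup S_t)-F_s(S_t)\le F_s(S_s)-F_s(S_s\cap S_t)\le0,$$

so $S_s\subseteq S_t$. As $u\downarrow t$, the set $S_u$ is eventually constant. Its value minimizes $F_t$ by right-continuity, and so equals $S_t$. This proves (a).

Necessity in (b) is immediate. Conversely, the two conditions give

$$F_t(S)\ge F_t(S\cap J)+F_t(S\cup J)-F_t(J)\ge F_t(J)$$

for every $S$, and the last inequality is strict unless $S\subseteq J$.

By (a) and (b), each condition in (c) says that $S_u=J$ for some $u$. Then $S_t=S'_t$ for $t\le u$, and $S_t=J\cup S''_t$ for $t\ge u$. ∎

For the testing problem, put

$$g(S)=p_0\{x:N(x)\subseteq S\},\qquad F_t(S)=p_1(S)-t\,g(S).$$

This family is admissible because $g$ is nondecreasing and supermodular. Denote its entry vector by $\ell$. Positivity of the PMFs gives $0<\ell_y<\infty$. Define

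$$\bar\ell_x=\max_{y\in N(x)}\ell_y,\qquad \Lambda(z)=\max\{\ell_y:z\in\Gamma(y)\}.$$

*Proposition 1:* There is an attack whose output PMFs satisfy $q_1^*=\Lambda q_0^*$, and under which $\Lambda(X')$ takes exactly the values of $\ell$. For every prior, this attack and the test $1\{\Lambda>\lambda\}$ form a saddle point. Moreover, $P_E^*=\pi_1\omega(\lambda)$, where

$$\omega(\lambda)=\sum_xp_0(x)\min\{\lambda,\bar\ell_x\}=\min_S\big[p_1(S)+\lambda(1-g(S))\big].\tag{1}$$

*Proof:* The definitions give

$$\ell_x\le\Lambda(z)\le\bar\ell_x\qquad\text{for } z\in\Gamma(x).\tag{2}$$

Fix a value $t$ of $\ell$, and let $J=\{\ell=t\}$ and $I=\{\bar\ell=t\}$. By continuity, both $\{\ell<t\}$ and $\{\ell\le t\}$ minimize $F_t$. Hence $p_1(J)=t\,p_0(I)$. For $I'\subseteq I$, comparing $\{\ell<t\}$ with its union with $N(I')\cap J$ gives $p_1(N(I')\cap J)\ge t\,p_0(I')$.

By the weighted form of Hall's theorem, there is a nonnegative matrix $f$ on $I\times J$, supported on the pairs with $y\in N(x)$, with row sums $p_0(x)$ and column sums $p_1(y)/t$. For each such pair, choose $z\in\Gamma(x)\cap\Gamma(y)$. By (2), $\Lambda(z)=t$. Move mass $f(x,y)$ from $x$ to $z$ under $\mathcal H_0$, and mass $tf(x,y)$ from $y$ to $z$ under $\mathcal H_1$.

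Doing this for every $t$ gives $q_1^*=\Lambda q_0^*$, so the test is Bayes for this attack. Also $\Lambda(X')=\bar\ell_X$ under $\mathcal H_0$ and $\Lambda(X')=\ell_X$ under $\mathcal H_1$. By (2), the attack maximizes both error probabilities of the test. The Bayes error gives the first expression in (1). Summing $p_1(J)=t\,p_0(I)$ over $t\le\lambda$ gives the second, with minimizer $S_\lambda$. ∎

For independent samples $X_1,\dots,X_m$, the same argument applies to the test $\prod_i\Lambda(X_i')>\lambda$, even if the adversary sees all samples before acting. By Chernoff's theorem [11], the minimax error then has exponent

$$C=-\ln\min_{0\le s\le1}Z(s),\qquad Z(s)=\sum_xp_0(x)\,\bar\ell_x^{\,s}.$$

Thus $p_0$ and $\ell$ determine a minimax test and its error for every prior and every sample size.

## IV. Derivation of the Law of the Minimax Solution

Fix $p_0$. Let independent samples $X_1,X_2,\dots$ from $p_0$ arrive at the times of a Poisson process of rate one. A *placement* assigns distinct symbols to some of the samples that have arrived, with $X_i$ assigned a symbol in $N(X_i)$. Let $R_t$ be the largest size of a placement at time $t$. A symbol is *saturated* if every placement of size $R_t$ uses it. Let $T_y$ be the first time at which $y$ is saturated.

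*Theorem 1:* Let the sets $\Gamma(x)$ be arbitrary, and let $p_1=b/G$ be uniformly random, with $G=b(\mathcal X)$. Then the vectors $G\ell$ and $T$ have the same law. Consequently,

$$(\ell_y)_{y\in\mathcal X}\ \overset{d}{=}\ \left(\frac{T_y}{\sum_xp_0(x)\max_{z\in N(x)}T_z}\right)_{y\in\mathcal X}.\tag{3}$$

Without an adversary, this is elementary: $G\ell_y=b_y/p_0(y)$, and $T_y$ is the first time that $y$ is drawn. With an adversary, the coordinates are dependent and have random ties. The theorem matches these as well.

Equation (3) follows from the first assertion because $\sum_xp_0(x)\bar\ell_x=q_1^*(\mathcal X)=1$. We prove that assertion in three steps.

### A. Step 1: Writing $T$ as an entry vector

Let $\Pi_t(S)$ count the samples up to time $t$ with $N(X_i)\subseteq S$. The family $\tilde F_t(S)=|S|-\Pi_t(S)$ is admissible, and König's theorem gives

$$R_t=\Pi_t(\mathcal X)+\min_S\tilde F_t(S).$$

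If the symbol $y$ is deleted, the maximum size becomes $\Pi_t(\mathcal X)-1+\min_{S\ni y}\tilde F_t(S)$. So $y$ is saturated exactly when it lies in the largest minimizer $\tilde S_t$, as in the Dulmage–Mendelsohn decomposition [12]. Hence $T$ is the entry vector of $\tilde F$. By scaling, $G\ell$ is the entry vector of $b(S)-tg(S)$.

We compare the two in a class that is closed under the operations of Lemma 1. A *system* is a finite nonempty set $D$ with weights $w_U\ge0$ on its nonempty subsets $U$. Let the $K_U$ be independent Poisson processes with rates $w_U$, and let the $b_y$ be independent exponentials with mean one. Let $\tau$ and $\tilde\tau$ be the entry vectors of

$$F_t(S)=b(S)-t\sum_{U\subseteq S}w_U,\qquad \tilde F_t(S)=|S|-\sum_{U\subseteq S}K_U(t).\tag{4}$$

The theorem is the case $w_U=p_0\{x:N(x)=U\}$. We show that $\tau\overset d=\tilde\tau$ in every system, by induction on $|D|$. If $w=\sum_Uw_U$ is zero, both vectors are identically infinite, so assume $w>0$.

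### B. Step 2: Comparing the laws on nonconstant vectors

Fix $\emptyset\ne J\subsetneq D$. In both models in (4), the primed family comes from the system on $J$ that keeps the sets $U\subseteq J$. The doubly primed family comes from the system on $D\setminus J$ in which each $U\not\subseteq J$ is replaced by $U\setminus J$, with the weights of equal sets added.

These two smaller systems use disjoint collections of the variables $b_y$, and disjoint collections of the processes $K_U$. By independence and the induction hypothesis,

$$(\tau',\tau'')\overset d=(\tilde\tau',\tilde\tau'').$$

Let $E$ be a Borel set of vectors whose minimum is attained exactly on $J$. Lemma 1(c) gives

$$\Pr(\tau\in E)=\Pr((\tau',\tau'')\in E)=\Pr((\tilde\tau',\tilde\tau'')\in E)=\Pr(\tilde\tau\in E).$$

Summing over $J$ shows that the two laws agree on nonconstant vectors. They therefore give the same total probability to constant vectors. When $|D|=1$, this step is vacuous.

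### C. Step 3: Comparing the laws on constant vectors

It remains to compare the conditional laws of the common value, which is finite because $w>0$.

If $\tau\equiv t$, then both $\emptyset$ and $D$ minimize $F_t$, so $t=b(D)/w$. Whether $\tau$ is constant depends only on $b/b(D)$, which is independent of $b(D)$. The conditional law is therefore Gamma with shape $|D|$ and rate $w$.

If $\tilde\tau$ is constant, then $\tilde S_t$ jumps from $\emptyset$ to $D$ at some arrival, say the $j$th. Just before it, $\tilde F(D)=|D|-j+1>0$. Just after it, $\tilde F(D)=|D|-j\le0$. Thus $j=|D|$. Whether this jump occurs depends only on the sequence of arriving sets, which is independent of the arrival times. The conditional law is again Gamma with shape $|D|$ and rate $w$. This proves Theorem 1. ∎

In particular, the adversary can make the hypotheses identical exactly when $\ell$ is constant. By Step 3, this has the same probability as the event that any $k\ge1$ of the first $n-1$ samples can together reach at least $k+1$ symbols. This special case is Postnikov's formula [7].

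## V. Linear and Circular Attacks

Now let $p_0$ and $p_1$ be independent and uniformly random. Put

$$r=2\delta,\qquad M=4\delta+2,\qquad \rho_j=\prod_{i=0}^{j-1}\frac{n-i}{n+i}.$$

Note that $\rho_j=0$ for $j>n$. For a power series $f=\sum_jf_j\lambda^j$, define the polynomial $\langle f\rangle=\sum_jf_j\rho_j\lambda^j$. We need two series:

$$d=\frac{\lambda^M(1-\lambda)}{1-\lambda^M},\qquad \beta=\frac{2\lambda^{r+2}}{(1-\lambda)(1-\lambda^M)}-\frac{M\lambda^M(1+\lambda)}{(1-\lambda^M)^2}.$$

*Theorem 2:* Suppose, by symmetry, that $\pi_0\le\pi_1$. For all $n$ and $\delta$,

$$\mathbb E P_E^{*,\mathrm{circle}}=\pi_0-\pi_1\langle d\rangle,\qquad \mathbb E P_E^{*,\mathrm{line}}=\pi_0-\pi_1\langle d\rangle-\frac{\pi_1}{n}\langle\beta\rangle.\tag{5}$$

For equal priors, the advantage over guessing, $\Delta=1-2P_E^*$, satisfies

$$\mathbb E\Delta^{\mathrm{circle}}=\sum_{k\ge1}(\rho_{kM}-\rho_{kM+1}),\qquad \mathbb E\Delta^{\mathrm{line}}=\frac2n\sum_{j\ge1}\Big\lfloor\frac{j+r}{M}\Big\rfloor\rho_j.\tag{6}$$

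The last term in (5) is the exact mean boundary effect.

For the next theorem, let $W$ be the number of distinct values of $q_1^*/q_0^*$. This is the alphabet size of a minimal sufficient statistic after the attack. Before the attack, that size is almost surely $n$.

*Theorem 3:* Fix $\delta$, put $\theta=\pi/(2M)$, and let $n\to\infty$. On both the line and the circle:

(a) $P_E^*\to\pi_0\pi_1\dfrac{\pi_0^{M-1}-\pi_1^{M-1}}{\pi_0^M-\pi_1^M}$ in probability. For equal priors, the limit is $\frac12\big(1-\frac1M\big)$.

(b) $C\to\ln\dfrac{\tan\theta}{\theta}$ in probability.

(c) $\dfrac{\mathbb EW}{n}\to2\Big(1-\dfrac1M\Big)\Big(1-\dfrac\pi M\cot\dfrac\pi M\Big)$.

The single-sample advantage is thus of order $1/\delta$, while the exponent and the surviving fraction of the alphabet are of order $1/\delta^2$.

### A. Step 1: Reducing the mean error to a placement problem

Define the slack at $x$ by

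$$s_x=\min_{S\supseteq N(x)}\tilde F_t(S)-\min_S\tilde F_t(S).$$

A new sample at $x$ lowers $\tilde F_t$ by one on the sets containing $N(x)$. It follows that adding $m$ samples at $x$ raises the number of unplaced samples by $(m-s_x)_+$. A single new sample increases $R_t$ exactly when $N(x)\not\subseteq\tilde S_t$, and it changes $\tilde S_t$ exactly when $s_x=1$.

*Lemma 2:* Fix $p_0$, and write $H(t)=\mathbb ER_t=\sum_jh_jt^j$. Then $H(t)=\mathbb E[G\,\omega(t/G)]$, and for $\lambda\le1$,

$$\mathbb E\,\omega(\lambda)=\sum_{j\le n}h_j\frac{(n-1)!}{(n-j)!}\lambda^j.\tag{7}$$

*Proof:* The process $R_t$ increases at rate $1-g(\tilde S_t)$. By Theorem 1 and (1),

$$H(t)=\mathbb E\int_0^t(1-g(\tilde S_u))\,du=\mathbb E\sum_xp_0(x)\min\{t,G\bar\ell_x\}=\mathbb E[G\,\omega(t/G)].$$

Substituting $G=tu$ in the Gamma density gives

$$t^{-n-1}H(t)=\int_0^\infty e^{-tu}\psi(u)\,du,\qquad \psi(u)=\frac{u^n\,\mathbb E\,\omega(1/u)}{(n-1)!}.\tag{8}$$

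In any system, $\Pr(\tilde S_t=J)$ is a finite linear combination of functions $t^ke^{-\alpha t}$ with $k<|D|$ and $0\le\alpha\le w$. For $J=\emptyset$, this holds because the event requires fewer than $|D|$ arrivals. For nonempty proper $J$, it follows by induction from Lemma 1(b) and independence. For $J=D$, it follows by complementation.

Hence $H$ is such a combination with $k\le n$ and $\alpha\le1$. The function $t^{k-n-1}e^{-\alpha t}$ is the Laplace transform of $1_{u>\alpha}(u-\alpha)^{n-k}/(n-k)!$. So the continuous function $\psi$ agrees with a polynomial on $[1,\infty)$. Their difference has an entire Laplace transform. Comparing principal parts at $t=0$ in (8) identifies the polynomial as $\sum_{j\le n}h_ju^{n-j}/(n-j)!$, which gives (7). ∎

Now write $p_0=a/G_0$, with independent exponential $a_x$ and $G_0=a(\mathcal X)$. At time $\lambda G_0$, the numbers $k_x$ of samples at the symbols $x$ are independent geometric variables on $\{0,1,\dots\}$ with mean $\lambda$. Let $e(\lambda)$ be the expected number of these samples left out by a maximum placement.

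Since $R_t\le n$, expanding the Poisson weights gives $|h_j|\le n2^j/j!$. Hence, for small $\lambda$,

$$n\lambda-e(\lambda)=\sum_j\mathbb E[h_j]\,n(n+1)\cdots(n+j-1)\,\lambda^j.$$

Comparison with (7) yields

$$\mathbb E\,\omega(\lambda)=\lambda-\langle e\rangle/n\qquad(\lambda\le1).\tag{9}$$

For Theorem 2, it therefore suffices to find $e(\lambda)$ up to $O(\lambda^{n+1})$ as $\lambda\downarrow0$.

### B. Step 2: Describing the placement by a queue

On the integers, process the sites from left to right. Give each sample at $x$ the smallest free position in $[x-r,x+r]$, and discard it if there is none. This greedy rule gives a maximum matching when the neighborhoods are intervals processed in order of their right endpoints [13].

Let $Q_x\in\{0,\dots,2r\}$ count the occupied positions greater than $x-r$ after site $x$. Then

$$Q_x=\big(\min\{Q_{x-1}+k_x,\,M-1\}-1\big)_+,$$

and $(Q_{x-1}+k_x-M+1)_+$ samples are lost at $x$.

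Encode site $x$ as $k_x$ up steps followed by one down step. The steps are then independent, with odds $\lambda:1$ of going up. They drive a walk on $\{0,\dots,M-1\}$ that stays put when it tries to leave this set, and the losses are its blocked up steps. Its stationary law and tails are

$$\mu_i=\frac{\lambda^i(1-\lambda)}{1-\lambda^M},\qquad u_j=\sum_{i\ge j}\mu_i=\frac{\lambda^j-\lambda^M}{1-\lambda^M},$$

understood by continuity at $\lambda=1$.

The next step is independent of the current state, so the stationary state just before a down step also has law $\mu$. Thus the stationary queue has $\Pr(Q\ge i)=u_{i+1}$ for $1\le i\le 2r$, and its mean loss per site is $\lambda-u_1=d$.

Two walks started at $i$ and $i-1$ and driven by the same steps merge at one of the two ends. By the gambler's ruin formula,

$$\Pr(\text{the upper walk suffers one extra loss})=u_{M-i}.\tag{10}$$

We also need a conservation law. Let $K=k_1+\dots+k_n$. If two runs have the same inputs and different states after site $n-1$, then the upper run enters every site in a positive state. For that run,

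$$Q_0+K=n+Q_n+(\text{total loss}).\tag{11}$$

Below, $Q'$ denotes a stationary run with the same inputs and an independent initial state. As $\lambda\downarrow0$, both $\Pr(Q_0'\ge j)$ and $\Pr(K\ge j)$ are $O(\lambda^j)$.

### C. Step 3: Proof of Theorem 2

*The circle.* Repeat the counts for $m$ periods on the integers. A placement on the circle lifts to one that is $m$ times as large. Conversely, a placement on the integers uses at most $m+2r$ copies of each symbol. Projecting it and dividing by $m+2r$ gives a fractional bipartite matching on the circle, whose size is at most that of a maximum placement. So the number of unplaced samples on the circle equals the long-run loss per period.

Starting from $Q_0=0$, the states $Q_{mn}$ are nondecreasing, and the run converges to the least periodic run. That run commutes with rotations of the inputs. Hence $e(\lambda)$ is $n$ times its mean loss at site $n$.

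Suppose that this loss differs from the loss of $Q'$ at site $n$. Then the upper run has a positive loss and satisfies (11). If it is the periodic run, then $K\ge n+1$. Otherwise, $Q_0'+K\ge n+1$. The mean losses therefore differ by at most $\mathbb E[K;\,Q_0'+K\ge n+1]=O(\lambda^{n+1})$. Thus

$$e(\lambda)=nd+O(\lambda^{n+1}).\tag{12}$$

*The line.* Declare the positions $1-r,\dots,0$ occupied, so that $Q_0=r$. The $(Q_n-r)_+$ samples placed beyond $n$ count as additional losses.

By (10), starting from $i$ instead of $0$ causes an expected extra loss of $v(i)=\sum_{j=1}^iu_{M-j}$ over an infinite horizon. Split a horizon of $n+m$ sites after site $n$, subtract the mean loss over $m$ sites from state $0$, and let $m\to\infty$. This shows that the mean loss in the first $n$ sites is $nd+v(r)-\mathbb Ev(Q_n)$. With $f(i)=(i-r)_+-v(i)$, we obtain

$$e(\lambda)=nd+v(r)+\mathbb Ef(Q_n).\tag{13}$$

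We next replace $Q_n$ by $Q'_n$. By (11), the event that they differ and have maximum $i$ has probability $O(\lambda^{n+i-r})$. For $i>r$, this is $O(\lambda^{n+1})$. For $i\le r$, we also have $|f(Q_n)-f(Q_n')|\le v(i)=O(\lambda^{M-i})$. So the replacement changes (13) by $O(\lambda^{n+1})$.

Summation by parts now gives

$$\begin{aligned}v(r)+\mathbb Ef(Q'_n)&=2\sum_{j=r+2}^{M-1}u_j-\sum_{i=1}^{2r}u_{i+1}u_{M-i}\\&=2\sum_{j=r+2}^{M-1}u_j(1-u_{M+1-j})\\&=\frac{2\sum_{j=r+2}^{M+r+1}\lambda^j-M(\lambda^M+\lambda^{M+1})}{(1-\lambda^M)^2}=\beta.\end{aligned}$$

Hence $e(\lambda)=nd+\beta+O(\lambda^{n+1})$ on the line. Together with (9) and (12), this proves (5).

To obtain (6), expand

$$d=\sum_{k\ge1}(\lambda^{kM}-\lambda^{kM+1}),\qquad \beta=2\sum_{j\ge1}\Big\lfloor\frac{j+r}M\Big\rfloor\lambda^j-\sum_{k\ge1}kM(\lambda^{kM}+\lambda^{kM+1}),$$

and use the identity $n(\rho_j-\rho_{j+1})=j(\rho_j+\rho_{j+1})$. ∎

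*Corollary 1:* If $n\to\infty$ and $M/\sqrt n\to c\in(0,\infty)$, then

$$\sqrt n\,\mathbb E\Delta^{\mathrm{circle}}\to2c\sum_{k\ge1}ke^{-k^2c^2},\qquad \sqrt n\,\mathbb E\Delta^{\mathrm{line}}\to2\sum_{k\ge1}\int_{(k-1/2)c}^\infty e^{-z^2}dz.$$

*Proof:* We have $\rho_j\le e^{-j(j-1)/n}$, and $\rho_j\to e^{-z^2}$ when $j/\sqrt n\to z$. Apply dominated convergence to (6), using the last identity above for the circle. ∎

Both limits are asymptotic to $1/c$ as $c\downarrow0$. As $c\to\infty$, their logarithms are asymptotic to $-c^2$ and $-c^2/4$. The boundary thus matters at amplitudes of order $\sqrt n$, and for large $c$, removing it is worth a doubling of the amplitude.

### D. Step 4: Proof of Theorem 3

*(a)* Let

$$V=\min_S\big[b(S)+\lambda\,a\{x:N(x)\not\subseteq S\}\big]=G\,\omega(\lambda G_0/G).$$

By Lemma 2, $\mathbb EV=n\lambda-e(\lambda)$. On the line, (13) gives $\mathbb EV=nu_1+O(1)$ for every fixed $\lambda>0$. The same holds on the circle, because wrapping around can place at most $2r$ more samples.

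The function $V$ is Lipschitz in each of its $2n$ independent arguments, so the Efron–Stein inequality gives $\operatorname{Var}V=O(n)$. By (1),

$$|\omega(\lambda)-V/n|\le\lambda|1-G_0/n|+|1-G/n|.$$

Hence $\omega(\lambda)\to u_1$ in probability, which is (a).

*(b)* For $0<s<1$, equation (1) gives

$$Z(s)=s(1-s)\int_0^\infty\omega(\lambda)\lambda^{s-2}d\lambda.$$

Since $\omega(\lambda)\le\min\{1,\lambda\}$, dominated convergence lets us replace $\omega$ by $u_1$ in the limit, with convergence in $L^1$. Substitute $z=\lambda^M$ and use Euler's integral

$$\int_0^\infty\frac{z^{\alpha-1}-z^{\gamma-1}}{1-z}\,dz=\pi(\cot\pi\alpha-\cot\pi\gamma),\qquad 0<\alpha,\gamma<1.$$

This yields

$$Z(s)\to\frac{\pi s(1-s)}M\Big(\cot\frac{\pi s}M+\cot\frac{\pi(1-s)}M\Big).$$

Each $Z$ is convex. The limit is symmetric about $1/2$, equals $\theta\cot\theta<1$ there, and tends to $1$ at both endpoints. Therefore $\min_sZ(s)\to\theta\cot\theta$ in probability.

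*(c)* By Theorem 1, $W$ is distributed as the number of arrivals that change the saturated set. In the time variable $\lambda=t/G_0$, samples arrive at $x$ at rate $a_x$. Therefore

$$\mathbb EW=\int_0^\infty\sum_x\mathbb E\big[a_x1\{s_x=1\}\big]\,d\lambda.\tag{14}$$

Weighting by $a_x$ turns $k_x$ into a sum of two independent geometric variables. Mark the point between these two groups of up steps. On the line, as the distance from $x$ to both ends grows, the law of the state $i$ at the mark tends to $\mu$. The later steps are independent of that state.

Insert two extra samples at the mark. The first causes an extra loss exactly when $s_x=0$, and the second exactly when $s_x\le1$. For $i\le M-2$, equation (10) gives the limiting probabilities $u_{M-1-i}$ and $u_{M-2-i}$, where $u_0=1$. For $i=M-1$, both samples are lost. Hence the summand in (14) tends to

$$\sum_{i=0}^{M-2}\mu_i\mu_{M-2-i}=(M-1)\frac{\lambda^{M-2}(1-\lambda)^2}{(1-\lambda^M)^2}.$$

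The limit is the same on the circle. Indeed, $s_x$ depends only on the counts between the nearest runs of $2r$ empty sites on either side of $x$, and the distances to those runs are bounded in probability.

The event $s_x=1$ requires $k_x\le M-2$, so every summand is at most $M^2/(1+\lambda)^2$. Apply dominated convergence, substitute $z=\lambda^M$, and use the symmetry $z\mapsto1/z$. With $\alpha=1/M$, we get

$$\frac{\mathbb EW}n\to2(1-\alpha)\int_0^1\frac{z^\alpha+z^{-\alpha}-2}{(1-z)^2}\,dz.$$

Integration by parts against $z/(1-z)$ turns the integral into

$$\alpha\sum_{k\ge1}\Big(\frac1{k-\alpha}-\frac1{k+\alpha}\Big)=1-\pi\alpha\cot\pi\alpha.$$

This proves (c). ∎

## VI. Numerical Results

The table evaluates (6) at $n=10$, the alphabet size of the first example in [1], together with the limits in Theorem 3.

| $\delta$ | $\mathbb E\Delta$, line | $\mathbb E\Delta$, circle | $\lim\Delta$ | $\lim C$ | $\lim\mathbb EW/n$ |
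|---|---|---|---|---|---|
| 0 | 0.4737 | 0.4737 | 1/2 | 0.2416 | 1 |
| 1 | 0.0948 | 0.0315 | 1/6 | 0.0232 | 0.1552 |
| 2 | 0.0109 | $1.08\times10^{-5}$ | 1/10 | 0.0083 | 0.0596 |
| 3 | $4.14\times10^{-4}$ | 0 | 1/14 | 0.0042 | 0.0313 |
| 4 | $2.17\times10^{-6}$ | 0 | 1/18 | 0.0025 | 0.0192 |

On a large alphabet, an attack of amplitude one already divides the error exponent by more than ten.

Two entries can be checked without Theorem 1. On the line with $\delta=4$, only two ordered pairs $(x,y)$ cannot be confused. On the circle with $\delta=2$, there are ten such pairs. In both cases, $\Delta$ is the sum of $(p_0(x)+p_1(y)-1)_+$ over these pairs, since at most one term is positive. Each term has mean $\int_0^1s^9(1-s)^9ds=1/923780$. The resulting values $2/923780$ and $10/923780$ agree with (6).

## VII. Conclusion

Against a uniformly random alternative, the least favorable likelihood ratios are distributed as normalized saturation times, whatever the perturbation constraint. For linear and circular attacks, this identity gives the exact mean error and boundary effect, as well as the limiting error exponent and effective alphabet size. The proof relies on exponential weights, and the closed forms rely on the one-dimensional queue. Other random ensembles, and closed forms on higher-dimensional grids, are not treated here.
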